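# A Uniform Prior on the Space of Distributions, and the Price of Indifference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasubramanian justified Jeffreys prior as the measure that a parametric family inherits from a uniform prior on the space of all distributions, meaning one that gives equal weight to all small volumes of indistinguishable distributions. He did not construct such a prior. I construct a countably additive prior on the densities of $[0,1]^\nu$ that is uniform, in the limit of small volumes, at all positive densities of Hölder smoothness $\alpha>\nu/2$. The volumes may be defined by relative entropy or by Hellinger distance. Every uniform prior is shown to induce Jeffreys prior on every smooth family. I then determine what uniformity costs. If $r_N$ is the worst negative log razor over a Hölder class and $b_N$ is the variation of the log razor over the class, then $b_N\,r_N^{2\alpha/\nu}\geq cN$ whenever $r_N=o(N)$, and this order is attained. Consequently the threshold $\nu/2$ is exact, and learning at the optimal rate requires an exponentially strong preference for simple distributions. The lower bounds hold for all priors in the Hellinger case, and for priors on densities with a common positive lower bound in the relative entropy case.

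## 1 Introduction

Laplace advised us to treat possibilities as equally likely when we know nothing that separates them, and Ockham advised us to favour the simple ones. Balasubramanian [1] proposed a geometric link between the two principles. He argued that indifference should apply to distributions rather than to parameters. He therefore postulated a "translation invariance": the set of distributions that cannot be told apart from a given one should have the same prior weight wherever it is centred. Covering a parameter manifold with such sets led him to Jeffreys prior, and from there to an index of accuracy and simplicity that he called the *razor*.

That argument is carried out inside one finite dimensional family. The uniform prior on the surrounding space, from which Jeffreys prior is said to be induced, is never produced. Its existence is doubtful, since the space is infinite dimensional and carries no analogue of Lebesgue measure. This paper decides when the prior exists, what it induces, and what is lost by using it.

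Section 2 makes the postulate precise. In Section 3 I solve it exactly for finitely many outcomes, and then build one prior on densities in $\nu$ variables that is uniform at every positive density with more than $\nu/2$ derivatives. Section 4 proves that any uniform prior, conditioned on being indistinguishable from a parametric family, yields Jeffreys prior on that family. Section 5 proves an inequality between the evenness of a prior and the speed at which it learns. The inequality matches the construction up to constants, and it shows that $\nu/2$ cannot be lowered. Section 6 derives consequences for posteriors and code lengths computed from data, and discusses earlier work.

## 2 What Is Indifference?

A *prior* is a Borel probability measure $\Pi$ on the probability densities of $[0,1]^\nu$, with the $L^1$ topology. The difficulty of telling $q$ from $t$ is measured by the relative entropy for one-sided tests, and by the Hellinger distance for symmetric tests:
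$$D(t\|q)=\int t\ln\frac tq,\qquad H(t,q)=2\int(\sqrt t-\sqrt q)^2 .$$
On a smooth family both reduce to $\frac12J_{ij}\,\delta\theta^i\delta\theta^j$, where $J$ is the Fisher information. Both dominate a multiple of $\|t-q\|_1^2$, and $H\le 2D$. I write $\Delta(t,q)$ for either one. Every result below is proved for both.

The weight of the volume of indistinguishability around $t$ is
$$G_t(\epsilon)=\Pi\{q:\Delta(t,q)\le\epsilon\},$$
and the razor of $\Pi$ at $t$ is
$$R_N(t)=\int e^{-N\Delta(t,q)}\,\Pi(dq)=N\int_0^\infty e^{-N\epsilon}G_t(\epsilon)\,d\epsilon .\tag{1}$$
When $\Delta=D$ and $\Pi$ is Jeffreys prior on a parametric family, this is the razor of [1].

**Definition 1.** A prior is *uniform* on a class $\mathcal F$ if $G_t(\epsilon)>0$ for all $t\in\mathcal F$ and $\epsilon>0$, and
$$\lim_{\epsilon\to0}\ \sup_{t,t'\in\mathcal F}\ \frac{G_t(\epsilon)}{G_{t'}(\epsilon)}=1 .$$

For an arbitrary prior, define its *cost* and its *bias* on $\mathcal F$ by
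$$r_N=\sup_{t\in\mathcal F}\big(-\ln R_N(t)\big),\qquad b_N=\sup_{t,t'\in\mathcal F}\ln\frac{R_N(t)}{R_N(t')} .$$
Clearly $b_N\le r_N$. A uniform prior has
$$r_N=o(N),\qquad b_N\to0 .\tag{2}$$
The first statement holds because $R_N(t)\ge e^{-N\epsilon}\inf_{t'}G_{t'}(\epsilon)$, and the infimum is positive for small $\epsilon$. The second follows because the range $\epsilon>\epsilon_0$ contributes at most $e^{-N\epsilon_0}$ to (1).

Our classes are the usual smoothness classes. For $\alpha>0$ put $k=\lceil\alpha\rceil$. Let $\|t\|_\alpha$ be the largest of the sup norms of the derivatives of order at most $k-1$ and the Hölder constants, with exponent $\alpha-k+1$, of the derivatives of order $k-1$. For $B>1$ set
$$\mathcal C^\alpha_B=\{t\text{ a density}:\ t\ge1/B,\ \|t\|_\alpha\le B\},\qquad \beta=\alpha/\nu .$$
The constant density is written $1$. Constants $c,C$ and the symbols $O,o$ may depend on the class and on other fixed data, but are uniform in $t$.

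The lower bounds need one convention. A density that nearly vanishes on a tiny set can be far from $t$ in relative entropy although no sample of moderate size reveals the difference. I call a prior *tame* if $\Delta=H$, or if $\Delta=D$ and the prior is carried by $\{q\ge c_0\}$ for some $c_0>0$. For Hellinger volumes every prior is tame.

## 3 Construction of a Uniform Prior

### 3.1 An Exact Solution for Finitely Many Outcomes

For Hellinger distance, rotations of the sphere of square roots supply the required invariance. Relative entropy has no such group. Nevertheless, the postulate has an exact solution on a finite alphabet if some probability may be set aside on one extra symbol.

Let $n\ge2$. Let $S$ be uniform on the probability simplex in $\mathbb R^n$, and let $V_1,\dots,V_n$ be uniform on $(0,\pi)$, all independent. Put
$$y_i=S_i\,e^{-\xi(V_i)},\qquad \xi(v)=1-v\cot v-\ln\frac{\sin v}{v}.$$
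The function $\xi(v)=v^2/2+\cdots$ is a power series in $v^2$ with positive coefficients, so $\sum y_i\le1$.

**Lemma 3.1.** *For every probability vector $p$, the variable $Z_p=\sum_ip_i\ln(p_i/y_i)$ has the same distribution function, namely*
$$F(z)=\frac1\pi\int_0^\pi\big(1-e^{\xi(v)-z}\big)_+^{\,n-1}dv .$$
*It vanishes exactly for $z\le0$, and*
$$\lambda^{n}\le \frac{F(\lambda z)}{F(z)}\le\lambda^{n/4}\qquad(0<\lambda\le1,\ 0<z\le1).\tag{3}$$

**Proof:** For $s>0$, Hankel's formula reads
$$\frac1{\Gamma(s)}=\frac{s^{1-s}}{2\pi i}\int e^{s(w-\ln w)}dw .$$
On the contour $w=v\cot v+iv$, $|v|<\pi$, we have $w-\ln w=1-\xi(v)$, and the real part of $dw/dv$ is odd. This gives the classical identity [16]
$$\mathbb E\,e^{-s\xi(V_1)}=\frac{s^se^{-s}}{\Gamma(s+1)} .$$
Combining it with the Dirichlet integral,
$$\mathbb E\,e^{-sZ_p}=\prod_ip_i^{-sp_i}\cdot\frac{\Gamma(n)\prod_i\Gamma(sp_i+1)}{\Gamma(s+n)}\cdot\prod_i\frac{(sp_i)^{sp_i}e^{-sp_i}}{\Gamma(sp_i+1)}=\frac{\Gamma(n)\,s^se^{-s}}{\Gamma(s+n)} .$$
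Since $Z_p\geq0$, its law does not depend on $p$. The choice $p=(1,0,\dots,0)$ gives $Z_p=-\ln S_1+\xi(V_1)$, and hence the formula for $F$.

For the left inequality in (3), substitute $v=\sqrt\lambda\,v'$ in $F(\lambda z)$. Then use $\xi(\sqrt\lambda v')\le\lambda\xi(v')$ and $1-e^{-\lambda x}\ge\lambda(1-e^{-x})$. For the right inequality use $\lambda z-\xi\le\lambda(z-\xi)$, together with $1-e^{-\lambda x}\le\sqrt\lambda\,(1-e^{-x})$ for $0\le x\le1$. $\Box$

### 3.2 A Difficulty

It is tempting to put such a measure on histograms with $n$ bins and to mix over $n$. This fails for two reasons. First, a smooth density that happens to be a histogram, such as the constant, receives far more weight than its neighbours. Second, histograms approximate very smooth densities too slowly.

To cure the first defect we multiply every density at stage $j$ by a fine ripple, which holds it at a distance of about $\eta_j$ from the smooth densities. Each stage then switches itself off before its approximation error matters. To cure the second we replace bins by the nodes of a Gaussian quadrature rule.

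The data of the construction are an integer $k\ge1$, a number $\alpha_0\in(0,k]$, and integers $m_j$. Put $n_j=(km_j)^\nu$ and $\eta_j=2^{-j}$, and assume
$$\ln n_j=O(j^2),\qquad n_j^{-2\alpha_0/\nu}=o(\eta_j),\qquad \liminf_j\, n_{j+1}/n_j>1 .\tag{4}$$
The prior will depend on nothing else. In the next two lemmas, "class" means any $\mathcal C^\alpha_B$ with $\alpha\ge\alpha_0$ and $\lceil\alpha\rceil=k$.

### 3.3 One Stage of the Construction

**Lemma 3.2.** *For all large $j$ there exist*

- *a prior $\Pi_j$, carried by a compact set that contains no continuous density;*
- *a distribution function $F_j$ that vanishes exactly for $z\le0$ and satisfies (3) with $n=n_j$;*
- *a number $\pi_j$ with $\frac12F_j(\eta_j)\le\pi_j\le e^{n_j}F_j(4\eta_j)$,*

*with the following property. For each class there is a $C$ such that, with $e_j=Cn_j^{-2\beta}$,*
$$(1-e_j)\,F_j(\epsilon-\eta_j-e_j)\ \le\ \pi_j\,\Pi_j\{\Delta(t,q)\le\epsilon\}\ \le\ F_j(\epsilon-\eta_j+e_j)\tag{5}$$
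*for all large $j$, all $t$ in the class, and all $\epsilon\le3\eta_j$.*

**Proof:** Drop the index $j$, and put $h=1/m$ and $\tau=\eta^{1/4}$. Note that $h^{2\alpha}\asymp n^{-2\beta}=o(\eta)$.

*Discretization.* Cut $[0,1]^\nu$ into cubes of side $h$. Let $E$ be the space of functions that are, on each cube, polynomials of degree less than $k$ in each variable. It has dimension $n$. Let $x_i$ and $w_i\asymp1/n$ be the nodes and weights of the product $k$-point Gauss–Legendre rule on the cubes. Let $\ell_i\in E$ be the corresponding Lagrange basis. Then
$$\sum_i\ell_i=1,\qquad \int\ell_i\ell_l=w_i\delta_{il},\qquad \Big\|\sum_i v_i\ell_i\Big\|_\infty\le C\max_i|v_i| .$$
Interpolation at the nodes and the orthogonal projection $P$ onto $E$ both fix $E$ and are bounded in sup norm. By Taylor's theorem, both reproduce $t$, $\ln t$ and $\sqrt t$ with uniform error $O(h^\alpha)$.

We also need a net. The Hölder ball of exponent $\alpha_0$ and radius $B'$ has a $\delta$-net in sup norm with at most $\exp(C(B'/\delta)^{\nu/\alpha_0})$ elements [13]. For each integer $2\le B'\le j$, choose at most $e^{n/2}$ elements of $\mathcal C^{\alpha_0}_{B'}$ that form a $CB'n^{-\alpha_0/\nu}$-net of it. Let $T$ be the union. For large $j$ we have $|T|\le e^n$. By (4), every $t$ in a given class has a neighbour $t'\in T$ with $\|t-t'\|_\infty=o(\sqrt\eta)$.

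For each choice of $\Delta$ we will define variables $Z_t$ with a common distribution function $F$ satisfying (3), an event $A$, and a random density $q$ on $A$. They will have these properties:

(a) $A\subset\{Z_{t'}\le4\eta\text{ for some }t'\in T\}$;

(b) on $A$, $\ \Delta(t,q)=\eta+Z_t+O(h^{2\alpha})$;

(c) $\Pr(A^c\mid Z_t\le z)\le2n\exp(-c\,\eta^{-1/2})$ for $0<z\le2\eta$.

Let $\Pi_j$ be the law of $q$ given $A$, and let $\pi_j=\Pr(A)$. The bounds on $\pi_j$ follow from (a), and from (c) at $t=1$. Equation (5) follows from (b) and (c), because (4) makes the bound in (c) smaller than any power of $1/n$.

*Relative entropy: definitions and property (b).* Put
$$t_i=\int t\,\ell_i=w_i\,(Pt)(x_i)=w_i\,t(x_i)\,(1+O(h^\alpha)).$$
For large $j$ this is a probability vector with $t_i\asymp1/n$. Let $Z_t$ be the variable of Lemma 3.1 for this vector. Members of $T$ whose vector has a negative entry are discarded. I claim that
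$$\int t\ln t=\sum_it_i\ln\frac{t_i}{w_i}+O(h^{2\alpha}).\tag{6}$$

Write $\phi(x)=x\ln x$. Since $Pt-t$ is orthogonal to $E$,
$$\int\phi(Pt)-\int\phi(t)=\int(\ln t-P\ln t)(Pt-t)+O(h^{2\alpha})=O(h^{2\alpha}).$$
The sum in (6) is the Gauss rule applied to $\phi(Pt)$. Its error is at most $Ch^{2k}\max_l\sup|\partial_l^{2k}\phi(Pt)|$, with derivatives taken inside the cubes. Now $\partial_l^sPt=0$ for $s\ge k$. For $s\le k-1$ this derivative is bounded, because on each cube $Pt$ differs from a Taylor polynomial of $t$ by a polynomial of size $O(h^\alpha)$, whose $s$th derivatives are $O(h^{\alpha-s})$. The error is therefore $O(h^{2k})$, which proves (6).

Let $u=\sum_i\ell_i\ln(y_i/w_i)$. By (6),
$$\int t\,(\ln t-u)=Z_t+O(h^{2\alpha}).\tag{7}$$
Let $A$ be the event that
$$\|u\|_\infty\le j,\qquad \int e^u\le e^{\eta/2},\qquad Z_{t'}\le4\eta\ \text{ for some }t'\in T .$$
Let $\omega=\pm1$ be a square wave in the first coordinate, whose period divides $h$. On $A$ put
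$$q=\exp(u-\eta+a\,\omega),$$
where $a>0$ is chosen so that $\int q=1$. The integral is convex in $a$, is less than one at $a=0$, and tends to infinity. So $a$ is unique, and it satisfies $\eta/2\le a\le j+2$. These densities lie in a compact set, each member of which jumps inside every cube. Choose the period so short, depending only on $j$, that $(j+2)\int t\omega=O(h^{2k})$ on every class. Then (7) gives (b).

*Relative entropy: property (c).* Put $v_i=\ln(y_i/t_i)$, so that $Z_t=-\sum t_iv_i$. Suppose that $Z_t\le z$ and $\pm v_i>\tau$. Let $\mu=\pm\tau t_i/2$, and let $p$ be the probability vector with entries $p_l=(1-\mu)t_l+\mu\delta_{il}$. Bounding relative entropy by chi-square gives
$$Z_p=\sum_lp_l\ln\frac{p_l}{t_l}+(1-\mu)Z_t-\mu v_i\le\frac{\mu^2}{t_i}+z+|\mu|z-|\mu|\tau\le z-\frac{\tau^2t_i}8 .$$
But $Z_p$ has the same law as $Z_t$. By (3), this event has probability at most $F(z)e^{-c\tau^2/z}$. Summing over $i$ and the sign gives the bound in (c). It remains to show that $A$ occurs whenever $Z_t\le2\eta$ and $\max_i|v_i|\le\tau$.

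In that case $\sum t_i(e^{v_i}-1-v_i)=\sum y_i-1+Z_t\le Z_t$, so
$$\sum_i t_iv_i^2\le(2+o(1))Z_t .$$
The function $\chi=u-\ln t=\sum v_i\ell_i+O(h^\alpha)$ tends to zero uniformly. Hence $\|u\|_\infty\le1+\ln B\le j$. The $\ell_i$ are orthogonal and $t$ varies by a factor $1+o(1)$ on each cube, so $\int t\chi^2\le2Z_t+o(\eta)$. With (7) this gives
$$\int e^u=\int te^\chi\le1+\int t\chi+\big(\tfrac12+o(1)\big)\int t\chi^2\le1+o(\eta)\le e^{\eta/2}.$$
Finally, the neighbour $t'\in T$ has $t_i'/t_i=1+o(\sqrt\eta)$. By the Cauchy–Schwarz inequality,
$$Z_{t'}=\sum_i t'_i\ln\frac{t_i'}{t_i}+Z_t-\sum_i(t_i'-t_i)v_i\le2\eta+o(\eta).$$
So $A$ occurs.

*Hellinger distance.* Let $f$ be uniform on the unit sphere of $E\subset L^2$. Put
$$\gamma=1-\eta/4,\qquad g_t=\frac{P\sqrt t}{\|P\sqrt t\|_2},\qquad Z_t=2\gamma\|f-g_t\|_2^2=4\gamma(1-\langle f,g_t\rangle).$$
For every $t$, the variable $Z_t/\gamma$ has density proportional to $(z(8-z))^{(n-3)/2}$. On $(0,2]$, the logarithmic derivative of this density with respect to $\ln z$ lies between $(n-3)/3$ and $(n-3)/2$. This gives (3).

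Let $A$ be the event that $f\ge1/j$ everywhere and $Z_{t'}\le4\eta$ for some $t'\in T$. On $A$ define $q$ by
$$\sqrt q\ \propto\ f\,\big(\gamma+\sqrt{1-\gamma^2}\,\omega\big).$$
These densities again lie in a compact set of discontinuous functions. Choose the period of $\omega$ so short that $\int f^2\omega$ and $\int f\sqrt t\,\omega$ are $O(h^{2k})$. Since $\|P\sqrt t\|_2=1+O(h^{2\alpha})$, we obtain
$$H(t,q)=4-4\gamma\langle f,g_t\rangle+O(h^{2\alpha}),$$
which is (b).

Given the value of $Z_t\le2\eta$, we have $f=\langle f,g_t\rangle g_t+s\varphi$. Here $s\le C\sqrt\eta$, and $\varphi$ is uniform on the unit sphere of $g_t^\perp$. The standard bound on spherical caps is $\Pr(|\langle\varphi,g\rangle|>x\|g\|_2)\le2e^{-(n-1)x^2/2}$. Now $\varphi(x_i)=\langle\varphi,\ell_i/w_i\rangle$ and $\|\ell_i/w_i\|_2\le C\sqrt n$. So $\max_i|s\varphi(x_i)|\le\tau$, except with the probability allowed in (c). When this holds, $\|f-\sqrt t\|_\infty=o(1)$, and hence $f\ge1/j$. Also $\|g_{t'}-g_t\|_2=o(\sqrt\eta)$ for the neighbour $t'$, so $Z_{t'}\le2\eta+o(\eta)$. This proves (c). $\Box$

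If only one value of $B$ matters, the condition $\|u\|_\infty\le j$ may be replaced by $\|u\|_\infty\le1+\ln B$. The proof is unchanged, the amplitude $a$ is bounded, and all the $\Pi_j$ live on densities with a common positive lower bound.

### 3.4 Joining the Stages

By (4), there is a $W\ge1$ with $Wn_{j+2}\ge(W+5)n_{j+1}$ for large $j$. Define the prior
$$\Pi\ \propto\ \sum_je^{-Wn_j}\,\Pi_j ,$$
and the numbers
$$\kappa_j=\exp\Big(-4(W+5)\frac{n_{j+1}}{n_j}\Big),\qquad \vartheta_j=\frac{n_j^{1-2\beta}}{\kappa_j\eta_j}.$$

**Lemma 3.3.** *Fix a class for which $\vartheta_j=o(n_j)$. For small $\epsilon$, define $j$ by $\frac34\eta_j<\epsilon\le\frac32\eta_j$. Then for all $t,t'$ in the class,*
$$e^{-Cn_{j+1}}\le G_t(\epsilon)\le Ce^{-n_j},\qquad \ln\frac{G_t(\epsilon)}{G_{t'}(\epsilon)}\le C(\vartheta_j+\vartheta_{j+1}).$$

**Proof:** The hypothesis says that $e_j=o(\kappa_j\eta_j)$. Up to a fixed factor, $G_t(\epsilon)$ is the sum of the terms
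$$Q_l(t)=e^{-Wn_l}\,\Pi_l\{\Delta(t,q)\le\epsilon\}.$$

The terms with $l<j$ vanish. For large $l$ this follows from (5), because $\epsilon\le\frac34\eta_l$. Each of the finitely many other $\Pi_l$ lives at a positive $L^1$ distance from the class, which is a compact set of continuous densities.

For $l=j+1$ we have $\frac12\eta_l\le\epsilon-\eta_l\le2\eta_l$. By (5), (3) and the upper bound on $\pi_l$,
$$Q_{j+1}(t)\ge\tfrac12e^{-(W+1)n_{j+1}}16^{-n_{j+1}}\ge e^{-(W+4)n_{j+1}} .$$

The terms with $l\ge j+2$ sum to at most $2e^{-Wn_{j+2}}\le2e^{-(W+5)n_{j+1}}$. If $\epsilon-\eta_j\le\frac12\kappa_j\eta_j$, the term $l=j$ is equally small:
$$Q_j(t)\le\frac{2F_j(\kappa_j\eta_j)}{F_j(\eta_j)}\le2\kappa_j^{n_j/4}=2e^{-(W+5)n_{j+1}} .$$
These small terms together make up at most a fraction $4e^{-n_{j+1}}$ of the sum, and this fraction is $O(\vartheta_{j+1})$.

What remains is the term $l=j+1$, and possibly the term $l=j$. In either case $z=\epsilon-\eta_l\ge\frac12\kappa_l\eta_l$. So (5) and (3) give
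$$\frac{Q_l(t)}{Q_l(t')}\le\frac1{1-e_l}\Big(\frac{z+e_l}{z-e_l}\Big)^{n_l}\le e^{C\vartheta_l}.$$
This proves the bound on the ratio. The bounds on $G_t$ follow from the lower bound on $Q_{j+1}$ and from $\sum_{l\geq j}Q_l\le 2e^{-n_j}$. $\Box$

**Theorem 3.1.** *For each choice of $\Delta$ there is a single prior that is uniform on $\mathcal C^\alpha_B$ for every $\alpha>\nu/2$ and every $B$. If $B$ is fixed, the prior can be taken to be tame.*

**Proof:** Take $\alpha_0=\nu/2$, $k=\lfloor\nu/2\rfloor+1$ and $m_j=\lceil(j!)^{1/\nu}\rceil$. Then $n_j\asymp j!$, condition (4) holds, and $\kappa_j\eta_j\ge e^{-Cj}$. For $\nu/2<\alpha\le k$ we get
$$\vartheta_j\le C\,(j!)^{1-2\beta}e^{Cj}\to0 .$$
Now apply Lemma 3.3. A class with $\alpha>k$ is contained in some $\mathcal C^k_{B'}$. The last assertion follows from the remark after Lemma 3.2, since the bound on $\|u\|_\infty$ uses only $1/B\le t\le B$. $\Box$

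The same construction lets us exchange bias for cost.

**Theorem 3.2.** *Fix any class $\mathcal C^\alpha_B$ and any $\rho$ with $1/(1+2\beta)<\rho<1$. There is a tame prior with*
$$r_N=O(N^\rho),\qquad b_N=O(N^{1-2\beta\rho}).$$
*It is uniform on the class if $\rho>1/(2\beta)$.*

**Proof:** Put $s=\rho/(1-\rho)$, and take $\alpha_0=\alpha$, $k=\lceil\alpha\rceil$ and $m_j=\lceil2^{js/\nu}\rceil$. Then $n_j\asymp\eta_j^{-s}$ and $\kappa_j\asymp1$. Since $2\beta s>1$, both (4) and the hypothesis of Lemma 3.3 hold. Thus
$$-\ln G_t(\epsilon)\asymp\epsilon^{-s},\qquad \ln\frac{G_t(\epsilon)}{G_{t'}(\epsilon)}\le C\epsilon^{(2\beta\rho-1)/(1-\rho)} ,$$
which proves the last assertion.

Let $\epsilon_N=N^{\rho-1}$. Then $R_N(t)\ge e^{-N\epsilon_N}G_t(\epsilon_N)\ge e^{-C_1N^\rho}$. The part of (1) outside $[\epsilon_N/K,K\epsilon_N]$ is at most $G_t(\epsilon_N/K)+e^{-KN^\rho}$. For a large constant $K$, this is at most $2e^{-(C_1+1)N^\rho}$. Inside that interval, the logarithm of the ratio of the weights is $O(N^{1-2\beta\rho})$. The bound on $b_N$ follows. $\Box$

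## 4 The Measure Induced on a Parameter Manifold

Uniform priors are not unique. We now show that they all induce the same measure on a parametric family.

Let $\Omega\subset\mathbb R^d$ be open. Let $\theta\mapsto p_\theta$ be an injective $C^2$ map from $\Omega$ into $L^\infty$, whose values are densities with a common positive lower bound. Assume that the Fisher information $J(\theta)$ is nonsingular, and write $dV=\sqrt{\det J}\,d\theta$. The family is indexed by a compact set $\Theta\subset\Omega$ of positive volume whose boundary has measure zero. Put
$$\Delta(\Theta,q)=\min_{\theta\in\Theta}\Delta(p_\theta,q),$$
and let $\hat\theta(q)$ be a measurable minimizer.

Draw $q$ from $\Pi$, and draw an independent level $\kappa$ from the unit exponential law. The event $\Delta(\Theta,q)\le\kappa/N$ says that $q$ falls in a volume of indistinguishability centred on the family. On this event $\hat\theta$ is distributed as
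$$\mu_N(\cdot)=\int\mathbf 1\{\hat\theta(q)\in\cdot\}\;e^{-N\Delta(\Theta,q)}\,\Pi(dq).$$

**Theorem 4.1.** *Let $\Pi$ be any prior that is uniform on $\{p_\theta:\theta\in\Omega\}$, and let $R_N$ be its razor at any one of these densities. Then*
$$\frac{\mu_N}{R_N\,(N/2\pi)^{d/2}}\ \longrightarrow\ \sqrt{\det J}\,d\theta\qquad\text{weakly on }\Theta .$$
*In particular, the conditional law of $\hat\theta$ converges to Jeffreys prior, and*
$$\ln\frac{\mu_N(\Theta)}{R_N}=\frac d2\ln\frac N{2\pi}+\ln\int_\Theta\sqrt{\det J}\,d\theta+o(1).\tag{8}$$

**Proof:** Call the rescaled measure $\tilde\mu_N$, and fix a compact neighbourhood $\Theta'\subset\Omega$ of $\Theta$. By (2), $R_N(p_\theta)/R_N\to1$ uniformly, and there are $\epsilon_N\to0$ with $e^{-N\epsilon_N}=o(R_N)$. The densities outside
$$U_N=\{q:\Delta(\Theta,q)\le\epsilon_N\}$$
contribute $o(1)$ to $\tilde\mu_N$.

For $q\in U_N$ put $f_q(\theta)=\Delta(p_\theta,q)$. The difference $f_q(\theta)-\Delta(p_\theta,p_{\hat\theta})$ equals
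$$\int p_\theta\ln\frac{p_{\hat\theta}}q\quad\text{if }\Delta=D,\qquad 4\int\sqrt{p_\theta}\,(\sqrt{p_{\hat\theta}}-\sqrt q)\quad\text{if }\Delta=H .$$
Pinsker's inequality gives $\int p_{\hat\theta}|\ln(p_{\hat\theta}/q)|\le\epsilon_N+\sqrt{2\epsilon_N}$ in the first case. So in both cases the difference and its first two derivatives tend to zero on $\Theta'$, uniformly in $q\in U_N$.

The function $\Delta(p_\theta,p_{\hat\theta})$ vanishes at $\hat\theta$ and has Hessian $J(\hat\theta)$ there. By injectivity and compactness, it is uniformly positive outside any fixed ball about $\hat\theta$. Hence the minimizer $\tilde\theta$ of $f_q$ over $\Theta'$ is within $o(1)$ of $\hat\theta$. On a small ball about $\hat\theta$, the Hessian of $f_q$ is as close as we like to $J(\hat\theta)$. Laplace's method now gives, for continuous $g$ and uniformly in $q\in U_N$,
$$\int_{\Theta'}g\,e^{-Nf_q}\,dV=\Big(\frac{2\pi}N\Big)^{d/2}e^{-Nf_q(\tilde\theta)}\big(g(\hat\theta)+o(1)\big).\tag{9}$$
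The integral of the left side over all $q$ is
$$\int_{\Theta'}g\,R_N(p_\theta)\,dV=R_N\Big(\int_{\Theta'}g\,dV+o(1)\Big).$$

First let $g>0$. Since $f_q(\tilde\theta)\le\Delta(\Theta,q)$, integrating (9) over $U_N$ gives $\limsup\int g\,d\tilde\mu_N\le\int_{\Theta'}g\,dV$. A positive continuous function on $\Theta$ has positive continuous extensions with arbitrarily small integral outside $\Theta$. Hence
$$\limsup\int g\,d\tilde\mu_N\le\int_\Theta g\,dV\qquad\text{for all continuous }g\ge0 .$$
In particular, the total masses are bounded.

Next let $g\ge0$ have compact support in the interior of $\Theta$. If $q\notin U_N$, the left side of (9) is $O(e^{-N\epsilon_N})$. If $q\in U_N$ and $\tilde\theta\notin\Theta$, then $\hat\theta$ stays a fixed distance from the support of $g$, and the left side is $O(e^{-cN})$. Both contributions are $o(R_N)$. For all other $q$ we have $f_q(\tilde\theta)=\Delta(\Theta,q)$. So (9) gives
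$$\liminf\int g\,d\tilde\mu_N\ge\int_\Theta g\,dV .$$
Because the boundary of $\Theta$ is null, this extends to all continuous $g\ge0$. $\Box$

## 5 Parsimony Is Forced

We now show that a prior that learns quickly must prefer a density to its rough perturbations.

Fix a nonzero smooth function $\psi$ supported inside the unit cube, with $\int\psi=0$ and $|\psi|\le1$. Cut $[0,1]^\nu$ into $M=m^\nu$ equal cubes, and let $\psi_i$ be the copy of $\delta\psi$ rescaled to fit the $i$th cube. For independent fair signs $\sigma_i$ put
$$t_\sigma=t+\sum_i\sigma_i\psi_i .$$
Then $\|t_\sigma-t\|_\alpha\le C\delta M^\beta$.

**Lemma 5.1.** *Let $\Pi$ be tame, let $1/B\le t\le B$, and let $\delta\le1/(2B)$. There are $c>0$ and $C_0\ge1$, depending only on $B$, $\psi$ and $c_0$, such that if*
$$C_0\max\big(-\ln R_N(t),\ N\delta^2\big)\le M\le N,$$
*then*
$$\mathbb E_\sigma R_N(t_\sigma)\le e^{-cN\delta^2}R_N(t).$$

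**Proof:** I claim that there are numbers $a_i=a_i(q)$ with
$$\Delta(t_\sigma,q)\ge c\delta^2+(1-C\delta^2)\Delta(t,q)-\sum_i\sigma_ia_i,\qquad \sum_ia_i^2\le\frac{C\delta^2}M\,\Delta(t,q).\tag{10}$$
Note first that $\Delta(t_\sigma,t)\ge c\|t_\sigma-t\|_1^2\ge c\delta^2$.

For $\Delta=D$, put $u=\ln(q/t)$ and $a_i=\int\psi_iu$. Then
$$D(t_\sigma\|q)=D(t_\sigma\|t)+D(t\|q)-\sum_i\sigma_ia_i ,$$
and $\sum a_i^2\le(\delta^2/M)\int u^2$. Tameness bounds $u$ from below, so $u^2\le C(e^u-1-u)$. Therefore $\int u^2\le CD(t\|q)$.

For $\Delta=H$, put $w=\sqrt q-\sqrt t$ and $a_i=2\int\psi_iw/\sqrt t$. The bound on $\sum a_i^2$ is again the Cauchy–Schwarz inequality. We have
$$H(t_\sigma,q)=H(t_\sigma,t)+H(t,q)-4\langle\sqrt{t_\sigma}-\sqrt t,\,w\rangle,\qquad \sqrt{t_\sigma}-\sqrt t=\sum_i\frac{\sigma_i\psi_i}{2\sqrt t}+O(\delta^2).$$
The remainder contributes at most $C\delta^2\|w\|_2\le\frac12H(t_\sigma,t)+C'\delta^2H(t,q)$. This proves (10).

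Now average over the signs, using $\cosh x\le e^{x^2/2}$ and $M\le N$. With $\lambda=CN\delta^2/M$, which is at most one if $C_0$ is large, Jensen's inequality gives
$$\mathbb E_\sigma R_N(t_\sigma)\le e^{-cN\delta^2}\int e^{-N(1-\lambda)\Delta(t,q)}\,\Pi(dq)\le e^{-cN\delta^2}R_N(t)^{1-\lambda}.$$
Finally, $-\lambda\ln R_N(t)\le(C/C_0)N\delta^2\le\frac c2N\delta^2$ for large $C_0$. $\Box$

**Theorem 5.1.** *For every class $\mathcal C^\alpha_B$ and every tame prior,*
$$b_N\;r_N^{\,2\alpha/\nu}\ \ge\ c\,N$$
*whenever $N\ge1/c$ and $r_N\le cN$. The constant $c>0$ depends on the prior only through $c_0$.*

**Proof:** Put $s=\max(-\ln R_N(1),\,N^{1/(1+2\beta)})$, and choose $M=m^\nu$ between $C_0s$ and $2^\nu C_0s$. The hypotheses ensure $M\le N$. Take $\delta=c'M^{-\beta}$, with $c'\le1/(2B)$ so small that all the perturbations of $t=1$ lie in the class. Then $N\delta^2\le Ns^{-2\beta}\le s$. Lemma 5.1 applies, and gives
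$$b_N\ge cN\max\big(-\ln R_N(1),\ N^{1/(1+2\beta)}\big)^{-2\beta}.\tag{11}$$
If $s\le r_N$ we are done. Otherwise $s=N^{1/(1+2\beta)}$, and (11) gives $r_N\ge b_N\ge cs$, which again suffices. $\Box$

Theorem 3.2 shows that this inequality is attained, up to a constant, for every power law $r_N\asymp N^\rho$ with $1/(1+2\beta)<\rho<1$. Two points on this curve deserve mention.

- The least possible cost has order $N^{\nu/(2\alpha+\nu)}$. A prior attaining it has a bias of that same order.
- A uniform prior has $b_N\to0$, so its cost grows faster than $N^{\nu/2\alpha}$. This is the order of the logarithm of the number of volumes of indistinguishability, at $\epsilon=1/N$, needed to cover the class.

Since the cost of a uniform prior is also $o(N)$, uniformity forces $\alpha>\nu/2$. The obstruction survives even if we ask only for bounded ratios, one density at a time.

**Theorem 5.2.** *Let $\alpha\le\nu/2$, and let $\Pi$ be a tame prior with $G_1(\epsilon)>0$ for all $\epsilon>0$. Then there is a $t\in\mathcal C^\alpha_B$ for which $|\ln(G_t(\epsilon)/G_1(\epsilon))|$ is unbounded as $\epsilon\to0$. Consequently, a tame prior that is uniform on $\mathcal C^\alpha_B$ exists if and only if $\alpha>\nu/2$.*

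**Proof:** Suppose there is no such $t$. By (1), $\sup_N|\ln(R_N(t)/R_N(1))|$ is finite for each $t$ in the class. Each $\ln R_N(t)$ is continuous in $t$ for the sup norm. For $\Delta=D$ this uses the fact that $\int|\ln q|$ is bounded on $\{q\ge c_0\}$.

The class has nonempty interior in the complete affine space of Hölder functions with integral one. By Baire's theorem, the supremum is at most some constant $K$ on a Hölder ball inside the class. Let $t_0$ be the centre of the ball.

Repeat the proof of (11) at $t_0$, with $c'$ so small that the perturbations stay in the ball. Here $s=\max(-\ln R_N(t_0),N^{1/(1+2\beta)})=o(N)$. Since $2\beta\le1$, we obtain
$$2K\ge cNs^{-2\beta}\ge cN/s\to\infty,$$
a contradiction. The converse is Theorem 3.1. $\Box$

## 6 Interpreting the Results

### 6.1 Relationship to Bayes Rule

The razor involves no data, so it remains to check that the price of indifference is paid in actual inference. Let
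$$m_N(x_1,\dots,x_N)=\int\prod_iq(x_i)\,\Pi(dq)$$
be the Bayesian evidence, and let $\hat p_N=m_{N+1}/m_N$ be the predictive density. The redundancy of the Bayes code is
$$K_N(t)=D(t^{\otimes N}\|m_N)=\sum_{l<N}\mathbb E_t\,D(t\|\hat p_l).$$
For $\Delta=D$, Jensen's inequality gives $K_N(t)\le-\ln R_N(t)$. This is the mixture form of the resolvability bound of Barron and Cover [2]. So the uniform priors of Section 3 do learn.

For a bound in the other direction, let $s_N$ be the expected posterior mean of $D(1\|q)$ after $N$ samples from the constant density. The next proof compares prior weight with evidence, as in Castillo's lower bounds [6].

**Theorem 6.1.** *Let $\Pi$ be tame and let $1/(1+2\beta)\le\rho<1$. If $s_N\le A(N+1)^{\rho-1}$ for all $N\ge0$, then $b_N\ge cN^{1-2\beta\rho}$ on $\mathcal C^\alpha_B$ for large $N$.*

**Proof:** By convexity, $K_N(1)\le\sum_{l<N}s_l\le CN^\rho$. Let $U=\{q:D(1\|q)\le8AN^{\rho-1}\}$. By Markov's inequality, each of the following holds with probability at least $3/4$:

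- the posterior weight of $U$ is at least $1/2$;
- $\int_U\prod_iq(x_i)\,\Pi(dq)\le4\Pi(U)$;
- $\ln m_N\ge-4(K_N(1)+1)$, since the positive part of $\ln m_N$ has mean at most one.

So all three hold for some sample, which gives $\Pi(U)\ge\frac18e^{-4(K_N(1)+1)}$. As $\Delta\le2D$, it follows that $-\ln R_N(1)\le CN^\rho$. Now apply (11). $\Box$

Taking $\rho=\nu/2\alpha$ shows that a tame uniform prior cannot achieve $s_N=O(N^{-1+\nu/2\alpha})$, even though the truth is constant. The minimax rate on the whole class is the faster rate $N^{-2\alpha/(2\alpha+\nu)}$ [18].

### 6.2 Relationship to Description Length

The right side of (8) is Rissanen's parametric complexity [15], which was interpreted in [14] as a count of distinguishable distributions. Theorem 4.1 makes it the logarithm of a ratio of prior probabilities: that of the family to that of a single distribution. These odds cancel the dimension and volume penalties in the razor of [1]. Those penalties therefore come from the further decision to give competing families equal prior weight.

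Within a regular parametric family, Jeffreys prior is asymptotically minimax and makes $K_N$ asymptotically constant [7]. For Hölder classes, the minimax redundancy has order $N^{1/(1+2\beta)}$ [18]. The next theorem shows that no Bayes code attains this order while keeping $K_N$ constant even to leading order. It needs no tameness assumption.

**Theorem 6.2.** *Let $\Pi$ be any prior, and let $1/(1+2\beta)\le\rho<1/(1+\beta)$. Suppose that $K_N(t)\le AN^\rho$ for all $N\ge1$ and all $t\in\mathcal C^\alpha_B$. Then for every large $N$ there are $L\in(N,2N]$ and $t\in\mathcal C^\alpha_B$ with*
$$K_L(t)-K_L(1)\ge cN^{1-2\beta\rho}.$$

**Proof:** Use the perturbations of Section 5 with $M\sim C_1N^\rho$ and $\delta=c'M^{-\beta}\le1/2$, where $C_1>1$ will be chosen large. Put $\Psi=\sum\sigma_i\psi_i$ and $t_a=1+a\Psi$ for $0\le a\le1$. For small $c'$, all these densities lie in the class.

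The function $\ln m_L$ is symmetric in its arguments, and it is integrable because $K_L(1)<\infty$. Since $\int\Psi=0$,
$$\frac1L\frac d{da}K_L(t_a)=\int\Psi\ln t_a-\mathbb E_{t_a}\int\Psi\ln\hat p_{L-1}.\tag{12}$$
The first term is at least $\frac23a\delta^2\|\psi\|_2^2$.

For a density $q$, let $D_i$ be the integral of $q-1-\ln q$ over the $i$th cube, so that $\sum D_i=D(1\|q)$. If $\Phi=e^u-1-u$, then $|u|\le\Phi+\sqrt{2\Phi}$. Hence
$$\Big|\int\psi_i\ln q\Big|\le\delta\big(D_i+\sqrt{2D_i/M}\big).\tag{13}$$
Summing (13) in the identity $D(t_a\|q)=D(t_a\|1)+D(1\|q)-a\int\Psi\ln q$ gives
$$D(1\|q)\le4D(t_a\|q)+8\delta^2 .$$
Let $\bar D$ be the average of $D(1\|\hat p_{L-1})$ over the data drawn from $t_a$, the signs, $a\in[0,1]$ and $L\in(N,2N]$. By the chain rule,
$$\bar D\le\frac{4A(2N)^\rho}N+8\delta^2\le8(A+1)N^{\rho-1}.$$

After averaging over the signs, we may replace $\sigma_i$ in the last term of (12) by its conditional mean $\hat\sigma_i$ given the $L-1$ samples. Pinsker's inequality bounds $\mathbb E\hat\sigma_i^2$ by twice the mutual information between $\sigma_i$ and the samples. Conditioning on the other signs can only increase this information. Comparing with the density that lacks the $i$th bump then bounds it by $L\int\psi_i^2$. So
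$$\mathbb E\hat\sigma_i^2\le4N\delta^2/M .$$
Integrate (12) over $a$ and average over $L$. By (13) and the Cauchy–Schwarz inequality,
$$\frac1N\sum_{L=N+1}^{2N}\frac{\mathbb E_\sigma K_L(1+\Psi)-K_L(1)}L\ \ge\ \frac13\|\psi\|_2^2\,\delta^2-\delta\bar D-\delta^2\sqrt{8N\bar D/M}.$$
The second term is $o(\delta^2)$ because $\rho<1/(1+\beta)$. The third is at most half of the first if $C_1$ is large. The right side is therefore at least $c\delta^2$, which has order $N^{-2\beta\rho}$. Some $L$ and some choice of signs do as well as the average. $\Box$

### 6.3 Relationship to Earlier Constructions

Dembski [8] and Ghosal, Ghosh and Ramamoorthi [10] defined uniform distributions through finite nets; see also [5]. In finite dimensions the nets converge to Jeffreys prior. In infinite dimensions one mixes over the nets, and the resulting priors attain optimal rates [11]. They are not uniform in the sense of Definition 1, because they have atoms. Theorem 5.1 shows that their unevenness cannot be repaired without losing the rate. Terenin and Draper [17] study a different notion, based on an invariance of the prior.

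For a Gaussian measure on a Hilbert space, the ratio of the weights of small balls about $h$ and about the origin tends to $e^{-\|h\|^2/2}$, where the norm is that of the Cameron–Martin space [4]. Such a measure is never uniform. It does suggest the value $\nu/2$, since a Sobolev space can serve as the Cameron–Martin space of a measure on $L^2$ only above that smoothness. Theorems 3.1 and 5.2 show that the limiting ratio can be made identically one, and that no tame prior of any form crosses this boundary.

Averaging over randomly signed bumps is a standard device in minimax testing [12]. Theorem 5.1 is a counterpart, for prior weights, of the lower bounds on the trade-off between the bias and variance of estimators due to Derumigny and Schmidt-Hieber [9]. Lemma 3.1 is related to the work of Barron, Roos and Watanabe [3], who represent the maximized likelihood at a fixed sample size as a possibly signed mixture. Here one positive measure serves all sample sizes, at the expense of an extra symbol.

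## 7 Conclusion

The uniform prior postulated in [1] exists as an ordinary probability measure, provided that indifference is demanded among densities with more than $\nu/2$ derivatives. Like Wiener measure, it lives on functions rougher than those at which its symmetry is seen. Every such prior induces Jeffreys prior on the parametric families where it is uniform. But indifference and efficiency, which go together in a regular parametric family, conflict in infinite dimensions, and the law $b_Nr_N^{2\alpha/\nu}\asymp N$ describes the best compromise between them.

Two questions are left open. For relative entropy volumes I have not determined the threshold when the prior may charge densities arbitrarily close to zero. I also have not shown that the bound of Theorem 6.2 is attained when $\rho>1/(1+2\beta)$.
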